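\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time-reversible integer-valued autoregressive processes\\ of every order and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Guerrero, Barreto-Souza and Ombao showed that an INAR(1) process with geometric marginals and innovations is time-reversible and has explicit forecast distributions. We determine all time-reversible INAR processes of any order, finite or infinite, in any dimension, with arbitrary counting variables and no moment conditions. We assume that the innovation equals zero, and each unit vector, with positive probability; in dimension one this assumption is not needed. Apart from coordinates that do not affect the future, a reversible process splits into independent Poisson and negative multinomial components, and its order is finite. A Poisson component uses one lag. A negative multinomial component may use many lags, linked by a staircase condition. In particular, there are reversible processes of every finite order with geometric marginals and innovations. We obtain closed-form forecasts at all horizons. We also disprove the conjecture that marginals and innovations from a common family imply reversibility, and we prove its converse.
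\end{abstract}

\section{Introduction}\label{sec:intro}

Integer-valued autoregressive (INAR) processes model a series of counts by replacing the multiplication in a linear autoregression with a random sum \cite{McKenzie,AlOsh}. They have been extended to higher order \cite{DuLi}, to vectors of counts with general counting variables \cite{Latour}, and to infinite order \cite{Kirchner}. Each of these models describes a population in which individuals leave offspring at later times and the innovations are immigrants. This mechanism has a direction in time, so it is natural to ask when the observed counts do not.

Guerrero, Barreto-Souza and Ombao \cite{GBO} prescribe the marginal and innovation distributions of an INAR(1) process and solve for the operator. With both distributions geometric, they obtain the Geo-INAR(1) process, prove that it is time-reversible, and compute its transition probabilities $h$ steps ahead. Since the Poisson INAR(1) process is also reversible, they conjecture that reversibility is a general feature of their construction when the two distributions belong to one family.

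The univariate first-order case is well understood. Bouzar \cite{Bouzar} identified the Geo-INAR(1) process and its negative binomial extension with a model of Aly and Bouzar \cite{AB}, who had characterized it by reversibility among models with linear fractional counting variables. Under binomial thinning, only the Poisson INAR(1) process is reversible \cite{SW}. Darolles, Gouri\'eroux and Jasiak \cite{DGJ} classified the reversible univariate compound autoregressions of order one by means of a Riccati equation. Wolpert and Brown \cite{WB} studied reversible infinitely divisible Markov chains on the non-negative integers, and found only the Poisson and negative binomial branching processes besides the iid and constant ones. At higher order, Schweer \cite{Schweer} treated models based on binomial thinning. We know of no classification for general operators beyond the first order, or for vectors of counts.

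The goal of this paper is to give that classification. Theorem~\ref{thm:main} lists the reversible processes of every order $p\le\infty$ and every dimension $d$, and Corollary~\ref{cor:uni} removes its one assumption when $d=1$. The list is not obtained by interleaving first-order models. It contains processes that use all of the lags $1,\dots,p$, and multivariate processes whose coordinates have memories of different lengths. These new processes keep the useful features of the Geo-INAR(1) model: their marginals and innovations lie in one family, and their forecast distributions are explicit.

Several ingredients are borrowed. Differentiating a symmetric two-time generating function at the origin is the method of \cite{DGJ,WB}, and Lemma~\ref{lem:crit} is a version of Kolmogorov's criterion \cite{Kelly}. Linear fractional laws with a common denominator are standard in multitype branching \cite{Sagitov}. Generating functions that are negative powers of determinants appear in \cite{GM,VJ}, and the graph negative multinomial laws of \cite{DKWZ} are related examples with several sequential factorizations. What we add is an identity coupling three times, its solution without any rank condition, and a determinant for which time reversal is transposition.

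The paper is organized as follows. Section~\ref{sec:model} defines the processes and states the classification. Section~\ref{sec:prop} derives their stochastic properties and settles the conjecture of \cite{GBO}. Appendix~\ref{app:main} proves the main theorem, and Appendix~\ref{app:rest} contains the remaining proofs.

\section{Reversible INAR processes}\label{sec:model}

Let $\Nset=\{0,1,\dots\}$, and call the coordinates $1,\dots,d$ \emph{types}. Products of vectors are taken coordinatewise, $s^x=\prod_i s_i^{x_i}$, and $[s^x]$ extracts a coefficient. We consider the equation
\begin{equation}\label{eq:inar}
X_t=\sum_{k\ge1}\bm\theta_k\star X_{t-k}+\varepsilon_t,\qquad
\bm\theta_k\star X_{t-k}=\sum_{i=1}^d\sum_{l=1}^{X_{t-k,i}}G_{t,k,i,l},\qquad t\in\Zset .
\end{equation}
The innovations $\varepsilon_t\in\Nset^d$ have probability generating function (pgf) $\Psi_\varepsilon$. The counting variables $G_{t,k,i,l}\in\Nset^d$ have pgf $f_{k,i}$, and we put $f_k=(f_{k,1},\dots,f_{k,d})$. All these variables are independent, and those with index $t$ are independent of the values of the process before time $t$. Thus $f_{k,i}$ describes the children that an individual of type $i$ has at lag $k$. The \emph{order} $p\le\infty$ is the supremum of the lags $k$ for which some $f_{k,i}\not\equiv1$.

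Let $Y^u_t$ count the members at time $t\ge u$ of the family founded by $\varepsilon_u$, so that $Y^u_u=\varepsilon_u$. By an \emph{INAR process} we mean the stationary solution of \eqref{eq:inar} given by the MA($\infty$) representation
\begin{equation}\label{eq:ma}
X_t=\sum_{u\le t}Y^u_t,
\end{equation}
which is assumed to be almost surely finite. The process is \emph{time-reversible} if $\{X_{-t}\}$ has the law of $\{X_t\}$. With $e_i$ denoting the unit vectors, our assumption is
\begin{equation}\label{eq:A}
P(\varepsilon_t=0)>0\quad\text{and}\quad P(\varepsilon_t=e_i)>0,\qquad i=1,\dots,d. \tag{A}
\end{equation}

\begin{remark}\label{rem:unique}
Under \eqref{eq:A}, a stationary solution of \eqref{eq:inar} has the law of \eqref{eq:ma} whenever $p<\infty$ or the solution has finite mean. See Appendix~\ref{app:rest}.
\end{remark}

We now define two building blocks. The sign $\propto$ means that the right side is normalized to equal $1$ at $s=\one$. Lags that are not mentioned have $f_{k,i}\equiv1$.

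\begin{definition}[Poisson component]\label{def:poi}
Take a set of types $U$, a lag $k\ge1$, numbers $\lambda_j>0$, and a symmetric non-negative matrix $w$ on $U$. Set
\[
\Psi_\varepsilon(s)\propto\exp\Big(\sum_{j\in U}\lambda_js_j\Big),\qquad
f_{k,i}(s)\propto1+\sum_{j\in U}w(i,j)\lambda_js_j,\qquad i\in U .
\]
\end{definition}

\begin{definition}[Negative multinomial component]\label{def:nm}
Take a set of types $U$ consisting of one block or of two disjoint blocks. For $i\in U$ and $n\in\Zset$, let $I_n(i)$ be the block containing $i$ if $n$ is even, and the other block if $n$ is odd. If there is only one block, $I_n(i)=U$ for all $n$. Take integers $k,m\ge1$, a shape $r>0$, and numbers $\rho_j>0$ such that $\rho_J(s)=\sum_{j\in J}\rho_js_j$ satisfies $\rho_J(\one)<1$ for each block $J$. Let $w_1,\dots,w_m$ be symmetric non-negative matrices on $U$, with $w_n(i,j)=0$ for $j\notin I_n(i)$, that satisfy the \emph{staircase condition}
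\begin{equation}\label{eq:stair}
n\ge2\ \text{ and row $i$ of $w_n$ is non-zero}\quad\Longrightarrow\quad w_{n-1}(i,j)=1\ \text{ for all } j\in I_{n-1}(i).
\end{equation}
For $i\in U$ and $1\le n\le m$, set
\[
\Psi_\varepsilon(s)\propto\prod_{\text{blocks }J}\big(1-\rho_J(s)\big)^{-r},\qquad
f_{nk,i}(s)\propto1+\frac{\sum_{j}w_n(i,j)\rho_js_j}{1-\rho_{I_n(i)}(s)} .
\]
\end{definition}

Condition \eqref{eq:stair} has a simple meaning. If a type has children at lag $nk$, then at each lag $n'k$ with $1\le n'<n$ its counting variable is multivariate geometric, with the same parameters $\rho_j$ as the innovation. Only its last active lag is free.

\begin{theorem}\label{thm:main}
Let $\{X_t\}$ be an INAR process of dimension $d\ge1$ and order $p\le\infty$ that satisfies \eqref{eq:A}. Then $\{X_t\}$ is time-reversible if and only if the types can be split into two sets $F$ and $S$, possibly empty, such that
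\begin{equation}\label{eq:marks}
\Psi_\varepsilon(s)=\varphi_0(s_S)\,\Psi^*_\varepsilon\big(s_F\,\varphi(s_S)\big),\qquad
f_{k,i}(s)=\begin{cases}f^*_{k,i}\big(s_F\,\varphi(s_S)\big),& i\in F,\\ 1,& i\in S,\end{cases}
\end{equation}
where
\begin{enumerate}
\item[i.] $\varphi_0$ and the entries of $\varphi=(\varphi_j)_{j\in F}$ are pgfs on $\Nset^S$;
\item[ii.] $F$ is partitioned into Poisson and negative multinomial components, $\Psi_\varepsilon^*$ is the product of their innovation pgfs, and $f^*_{k,i}$ is the counting pgf of type $i$ in its component.
\end{enumerate}
In particular, a time-reversible process has finite order.
\end{theorem}

In words, the coordinates in $F$ form independent components. The coordinates in $S$ are the sum of iid noise with pgf $\varphi_0$ and of independent marks with pgf $\varphi_j$, one for each individual of type $j\in F$ present at the same time. They have no effect on the future. The case $F=\emptyset$ is the iid case.

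\begin{example}[Geometric processes of every order]\label{ex:geo}
Let $d=1$. For $\mu,r>0$, $0<\alpha<1$ and $k,m\ge1$, put
\[
\nu=\frac{(1-\alpha)\mu}{1+(m-1)\mu},\qquad \Psi_\varepsilon(s)=\big(1+\nu(1-s)\big)^{-r},
\]
\[
f_k(s)=f_{2k}(s)=\dots=f_{(m-1)k}(s)=\frac1{1+\nu(1-s)},\qquad
f_{mk}(s)=1-\frac{\alpha(1-s)}{1+\nu(1-s)} .
\]
This is Definition~\ref{def:nm} with $\rho=\nu/(1+\nu)$, $w_1=\dots=w_{m-1}=1$ and $w_m>0$, written in terms of means. By Proposition~\ref{prop:forecast}, a component of this form is finite exactly when $(m-1)\nu+\alpha<1$, which is the range covered by our parameters, and its marginal pgf is $(1+\mu(1-s))^{-r}$. For $r=k=1$ we obtain a reversible INAR($m$) process with geometric marginals of any prescribed mean $\mu$ and with geometric innovations. The case $r=k=m=1$ is the Geo-INAR(1) process of \cite{GBO}.
\end{example}

\begin{example}[Unequal memories]
Let $d=2$, with one block, $k=1$, $m=2$ and
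\[
w_1=\begin{pmatrix}1&1\\1&\gamma\end{pmatrix},\qquad
w_2=\begin{pmatrix}\omega&0\\0&0\end{pmatrix},\qquad \gamma\ge0,\ \omega>0 .
\]
The process is finite when $\rho_1$ and $\rho_2$ are small, and it is reversible. Type 1 reproduces at two lags and type 2 at one. Changing any of the three unit entries of $w_1$ destroys reversibility.
\end{example}

In dimension one, no assumption is needed.

\begin{corollary}\label{cor:uni}
A univariate INAR process of order $p\le\infty$ is time-reversible if and only if it is iid or has the law of $\{x_0+nV_t\}$, where $x_0\ge0$ and $n\ge1$ are integers and $\{V_t\}$ is either
\begin{enumerate}
\item[i.] a process with Poisson innovations and binomial thinning at a single lag, or
\item[ii.] a process from Example~\ref{ex:geo}.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not classify the processes with $d\ge2$ that violate \eqref{eq:A}. Nor do we treat models in which the offspring of one individual at different lags are dependent.
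\end{remark}

\section{Stochastic properties of the reversible processes}\label{sec:prop}

Let $q_i=\prod_kf_{k,i}(0)$ be the probability that an individual of type $i$ has no children. When $\Psi_\varepsilon(0)>0$ and all $q_i>0$, we put
\[
B=\Psi_\varepsilon/\Psi_\varepsilon(0),\qquad g_{k,i}=f_{k,i}/f_{k,i}(0),
\]
and define a power series in $z_1,\dots,z_T$, each with $d$ coordinates, by
\begin{equation}\label{eq:Z}
Z_T(z_1,\dots,z_T)=\sum_{x_1,\dots,x_T\in\Nset^d}\ \prod_{t=1}^T z_t^{x_t}\,[s^{x_t}]\Big(B(s)\prod_{k<t}g_k(s)^{x_{t-k}}\Big).
\end{equation}
Up to a rescaling, this generates the paths that are zero outside $[1,T]$. Summation over $x_T$ gives $Z_0=1$ and
\begin{equation}\label{eq:rec}
Z_T(z_1,\dots,z_T)=B(z_T)\,Z_{T-1}\big(z_1g_{T-1}(z_T),\dots,z_{T-1}g_1(z_T)\big).
\end{equation}

Consider a negative multinomial component, and put $w_n=0$ for $n>m$. Call a pair $(t,i)$ with $i\in U$ a \emph{site}. Two sites $(t,i)$ and $(t',j)$ are on the same \emph{chain} if $t'-t=nk$ and $j\in I_n(i)$ for some $n\in\Zset$. This is an equivalence relation. Define a matrix on the sites by
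\[
M\big((t,i),(t',j)\big)=\begin{cases}
1,&\text{same chain, } t'\le t,\\
w_n(i,j),&\text{same chain, } t'-t=nk>0,\\
0,&\text{different chains.}
\end{cases}
\]

\begin{proposition}\label{prop:det}
For a negative multinomial component,
\[
Z_T=\det(\Id-\Delta M)^{-r},
\]
where $M$ is restricted to the sites with $1\le t\le T$ and $\Delta$ is diagonal with entries $\rho_iz_{t,i}$.
\end{proposition}

\begin{proof}
The determinant factors over chains. Consider the chain whose sites at time $T$ form the block $J$, and let $y=(\rho_jz_{T,j})_{j\in J}$, with sum $|y|$. Let $\Delta'$ and $M'$ be the restrictions to the earlier sites of this chain, and let $W$ be the part of $M$ with those rows and with columns at time $T$. The factor of the chain is
\[
\det\begin{pmatrix}\Id-\Delta'M'&-\Delta'W\\-y\one^\top&\Id-y\one^\top\end{pmatrix}
=(1-|y|)\det\Big(\Id-\Delta'\Big[M'+\frac{Wy}{1-|y|}\one^\top\Big]\Big),
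\]
by taking a Schur complement. For an earlier site $u=(t,i)$ we have $(Wy)_u/(1-|y|)=g_{T-t,i}(z_T)-1$. If this is not identically zero, then repeated use of \eqref{eq:stair} shows that row $u$ of $M'$ consists of ones. So in every case, row $u$ of the matrix in brackets is $g_{T-t,i}(z_T)$ times row $u$ of $M'$. For a site on a chain that misses time $T$, we have $g_{T-t,i}\equiv1$. Hence $\det(\Id-\Delta M)^{-r}$ satisfies \eqref{eq:rec}.
\end{proof}

The determinant also gives the forecasts. The next result extends the $h$-step formulas of \cite{GBO,Bouzar} to every order and dimension. Let $A$ be the mean offspring matrix, $A(i,j)=\sum_l\partial_jf_{l,i}(\one)$, and write means as row vectors.

\begin{proposition}\label{prop:forecast}
Consider a negative multinomial component.
\begin{enumerate}
\item[i.] The series \eqref{eq:ma} is finite if and only if $A$ has spectral radius less than one. In that case the blocks of $X_t$ are independent, and block $J$ has pgf $(1+\langle\mu_J,\one-s\rangle)^{-r}$, where $r\mu=E(\varepsilon_t)(\Id-A)^{-1}$.
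\item[ii.] Let $h\ge1$. Iterate the linear recursion for the conditional mean to write
\[
E(X_{h,J}\mid X_t,\,t\le0)=r\nu+\sum_{t\le0}\sum_iX_{t,i}\,\alpha_{t,i},
\]
with vectors $\nu$ and $\alpha_{t,i}$ indexed by $J$. Then the blocks of $X_h$ are conditionally independent, and
\[
E\big(s^{X_{h,J}}\mid X_t,\,t\le0\big)=\big(1+\langle\nu,\one-s\rangle\big)^{-r}
\prod_{t\le0}\prod_i\Big(1-\frac{\langle\alpha_{t,i},\one-s\rangle}{1+\langle\nu,\one-s\rangle}\Big)^{X_{t,i}} .
\]
\end{enumerate}
\end{proposition}

Thus the whole forecast distribution is determined by $r$ and the coefficients of the linear predictor. The proof is in Appendix~\ref{app:rest}. We turn to the conjecture of \cite{GBO}, whose converse is true at every order.

\begin{corollary}\label{cor:tilt}
If an INAR process satisfies \eqref{eq:A} and is time-reversible, then its marginal and innovation distributions belong to one natural exponential family. That is, $P(\varepsilon_t=x)$ is proportional to $\tau^xP(X_t=x)$ for some $\tau\in(0,\infty)^d$.
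\end{corollary}

\begin{proof}
In a Poisson component each individual has at most one child, so the coordinates of $X_t$ are independent Poisson variables, as are those of $\varepsilon_t$. In a negative multinomial component, the blocks of $X_t$ and of $\varepsilon_t$ are independent negative multinomial vectors of the same shape, by Proposition~\ref{prop:forecast}. All parameters are positive, which proves the claim on $F$. By \eqref{eq:marks}, the conditional law of the $S$-coordinates given the $F$-coordinates is the same for $X_t$ and $\varepsilon_t$.
\end{proof}

The conjecture itself fails, even if ``family'' means a one-parameter natural exponential family, as it does in the Poisson and geometric cases.

\begin{example}\label{ex:pig}
Fix $\lambda>0$. The Poisson--inverse Gaussian laws
\[
\Psi_c(s)=\exp\big\{\lambda\big(\sqrt{1-c}-\sqrt{1-cs}\big)\big\},\qquad 0<c<1,
\]
form such a family. Prescribe the marginal $\Psi_c$ and the innovation $\Psi_{c\tau}$, where $0<\tau<1$ and $c\le1-\tau/4$. Put $a=\sqrt{1-c\tau}$ and $R(z)=\sqrt{1-\tau z}-\sqrt{1-z}$. The stationarity equation $\Psi_c(s)=\Psi_c(f(s))\Psi_{c\tau}(s)$ reads $\sqrt{1-cf(s)}=a-R(cs)$, so
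\[
f(s)=\tau+\big(2aR(cs)-R(cs)^2\big)/c,\qquad f(1)=1 .
\]
We check that $f$ is a pgf. Write $1-\sqrt{1-z}=\sum_{n\ge1}\eta_nz^n$. The $\eta_n$ are positive and decreasing, $\eta_1=1/2$, and $\sum_{j=1}^{n-1}\eta_j\eta_{n-j}=2\eta_n$ for $n\ge2$. The terms of this sum with $j\in\{1,n-1\}$ add up to at least $\eta_n$. Since $[z^n]R=\eta_n(1-\tau^n)$, for $n\ge2$ we get
\[
[z^n]R^2\le(1-\tau^n)\sum_{j=1}^{n-1}\eta_j\eta_{n-j}\big(1-\tau^{\min(j,n-j)}\big)\le(2-\tau)\,[z^n]R .
\]
The bound on $c$ is equivalent to $2a\ge2-\tau$, so $f$ has non-negative coefficients. The resulting stationary INAR(1) process has $f\not\equiv1$, and its innovation is neither Poisson nor negative binomial. By Theorem~\ref{thm:main}, it is not reversible.
\end{example}

\appendix

\section{Proof of the main theorem}\label{app:main}

\subsection{A criterion for reversibility}

The families $Y^u$ are independent shifted copies of one another, and $X_0$ is finite. By the second Borel--Cantelli lemma,
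\begin{equation}\label{eq:BC}
\sum_{t\ge0}P(Y^0_t\ne0)=\sum_{u\le0}P(Y^u_0\ne0)<\infty .
\end{equation}
In particular, every family is almost surely finite. We say that $Z_T$ is \emph{symmetric} if $Z_T(z_1,\dots,z_T)=Z_T(z_T,\dots,z_1)$.

\begin{lemma}\label{lem:crit}
Suppose that $\Psi_\varepsilon(0)>0$.
\begin{enumerate}
\item[i.] If the process is reversible and satisfies \eqref{eq:A}, then all $q_i>0$.
\item[ii.] If the process is reversible and all $q_i>0$, then every $Z_T$ is symmetric.
\item[iii.] If $p<\infty$, all $q_i>0$ and every $Z_T$ is symmetric, then the process is reversible.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x=(x_1,\dots,x_T)$, let $\pi_T(x)$ be the probability that $Y^1+\dots+Y^T$ equals $x$ on $[1,T]$ and vanishes afterwards. Then
\[
\pi_T(x)=\prod_{t=1}^T\Big\{[s^{x_t}]\Big(\Psi_\varepsilon(s)\prod_{k<t}f_k(s)^{x_{t-k}}\Big)\prod_{k>T-t}f_k(0)^{x_t}\Big\}.
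\]
If all $q_i>0$, this is $\Psi_\varepsilon(0)^Tq^{x_1+\dots+x_T}$ times the coefficient of $\prod_tz_t^{x_t}$ in $Z_T$. In that case, $Z_T$ is symmetric exactly when $\pi_T$ is invariant under reversal of $x$.

Let $E_N$ be the event that $X_t=0$ on $[1-N,0]\cup[T+1,T+N]$. It is the intersection over $u$ of the independent events that $Y^u$ vanishes at these times, and each of these has probability at least $\Psi_\varepsilon(0)$. By \eqref{eq:BC}, $P(E_N)>0$. Given $E_N$, the families remain independent, and those with $1-N\le u\le0$ are empty. The conditional probability that a family with $u\le-N$ has a member in $[1,T]$ is at most
\[
\Psi_\varepsilon(0)^{-1}\sum_{u\le-N}\sum_{t=1}^TP(Y^u_t\ne0),
\]
which tends to $0$ by \eqref{eq:BC}. Therefore the law of $(X_1,\dots,X_T)$ given $E_N$ converges, as $N\to\infty$, to $\pi_T$ normalized to have mass one. The event $E_N$ is invariant under the reflection $t\mapsto T+1-t$. So reversibility makes $\pi_T$ invariant under reversal, which proves (ii).

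Under \eqref{eq:A}, since families are finite, there are $T$ and $x$ with $x_1=e_i$ and $\pi_T(x)>0$. The reversed path ends with $e_i$, so its weight contains the factor $q_i$. This proves (i).

For (iii), a run of $p$ zeros has positive probability, by the argument used for $E_N$. The process is a factor of an iid sequence, hence ergodic, so such runs occur infinitely often in both directions. A path consisting of $p$ zeros, then $x$, then $p$ zeros has probability
\[
P(X_1=\dots=X_p=0)\,\Psi_\varepsilon(0)^p\,\pi_T(x),
\]
which is unchanged by reversal. Decompose any cylinder event according to the values of the process up to the nearest run of $p$ zeros on each side of its window. This expresses it as a countable disjoint union of paths of the above form. The decomposition commutes with reversal, so the cylinder and its reversal have the same probability.
\end{proof}

\subsection{Sufficiency}

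Under \eqref{eq:marks} the order is finite and all $q_i>0$. By Lemma~\ref{lem:crit}, it is enough to show that $Z_T$ is symmetric.

For a negative multinomial component, the reflection $t\mapsto T+1-t$ turns $M$ into $M^\top$, because each $w_n$ is symmetric. Since $\det(\Id-\Delta M^\top)=\det(\Id-\Delta M)$, Proposition~\ref{prop:det} gives the symmetry.

For a Poisson component, induction in \eqref{eq:rec} gives
\[
\log Z_T=\sum_{n\ge0}\ \sum_{t=1}^{T-nk}\ \sum_{i_0,\dots,i_n\in U}\ \prod_{l=0}^n\lambda_{i_l}z_{t+lk,i_l}\prod_{l=1}^nw(i_{l-1},i_l),
\]
which is symmetric because $w$ is.

The series $Z_T^*$ of the mechanism on $F$ is the product of the series of its components. Finally, \eqref{eq:rec} and \eqref{eq:marks} show that $Z_T$ is $\prod_t\varphi_0(z_{t,S})/\varphi_0(0)$ times $Z_T^*$ evaluated at the vectors $z_{t,F}\,\varphi(z_{t,S})$. It is therefore symmetric.

\subsection{Necessity}

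Assume \eqref{eq:A} and reversibility, and let $\beta=\log B$. We work with power series at the origin, so no moments are involved. By Lemma~\ref{lem:crit}, every $Z_T$ is symmetric. Keep the variables at two times that are $k$ apart, and set all others to zero. By \eqref{eq:rec},
\begin{equation}\label{eq:two}
\beta(s)+\beta\big(ug_k(s)\big)=\beta(u)+\beta\big(sg_k(u)\big).
\end{equation}
Keeping three times, with gaps $k$ and $l$, gives
\begin{multline}\label{eq:three}
\beta(s)+\beta\big(vg_l(s)\big)+\beta\big(u\,g_{k+l}(s)\,g_k(vg_l(s))\big)\\
=\beta(u)+\beta\big(vg_k(u)\big)+\beta\big(s\,g_{k+l}(u)\,g_l(vg_k(u))\big).
\end{multline}
Both identities survive a rescaling of the coordinates in the arguments of $\beta$ and $g_k$, and so does non-negativity of coefficients. By \eqref{eq:A}, we may thus assume until Step 5 that $\partial_i\beta(0)=1$ for all $i$. Put
\[
c_0(i,j)=\partial_i\partial_j\beta(0),\qquad c_k(i,j)=\partial_jg_{k,i}(0)\ge0\quad(k\ge1).
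\]

\medskip\noindent\textbf{Step 1: differential equations.}
Apply $\partial/\partial u_i$ to \eqref{eq:two} at $u=0$. This gives
\begin{equation}\label{eq:g}
g_{k,i}=1+y_{k,i},\qquad y_{k,i}=D_{k,i}\beta,\qquad D_{k,i}=\sum_ac_k(a,i)\,s_a\partial_a .
\end{equation}
The linear terms show that $c_k$ is symmetric. Write
\[
H_{k,i;\,l,j}=\sum_{a,b}c_k(i,a)\,c_l(j,b)\,s_as_b\,\partial_a\partial_b\beta .
\]
By \eqref{eq:g}, $\partial_i\partial_jg_{k,a}(0)=c_0(i,j)\big(c_k(a,i)+c_k(a,j)\big)$. Hence $\partial^2/\partial u_i\partial u_j$ applied to \eqref{eq:two} at $u=0$ gives
\[
c_0(i,j)\,g_{k,i}g_{k,j}=c_0(i,j)+H_{k,i;\,k,j}+c_0(i,j)(y_{k,i}+y_{k,j}),
\]
that is, $H_{k,i;\,k,j}=c_0(i,j)\,y_{k,i}y_{k,j}$.

Next apply $\partial^2/\partial u_i\partial v_j$ to \eqref{eq:three} at $u=v=0$. The left side gives $c_k(i,j)\,g_{k+l,i}\,g_{l,j}$. On the right side, the $v_j$-derivative at $v=0$ is $g_{k,j}(u)\,g_{l,j}(sg_{k+l}(u))$, by \eqref{eq:g}. Its $u_i$-derivative at $u=0$ is $c_k(i,j)g_{l,j}+D_{k+l,i}\,y_{l,j}$. Therefore
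\begin{equation}\label{eq:mixed}
c_k(i,j)(1+y_{l,j})\,y_{k+l,i}=H_{k+l,i;\,l,j}+\sum_ac_{k+l}(i,a)\,c_l(j,a)\,s_a\partial_a\beta .
\end{equation}
The linear terms of \eqref{eq:mixed} show that, for $k,l\ge1$,
\begin{equation}\label{eq:R1}
c_{k+l}(i,a)>0\quad\Longrightarrow\quad c_k(i,j)=c_l(j,a)\ \text{ for all } j .
\end{equation}
So the last sum in \eqref{eq:mixed} equals $c_k(i,j)\,y_{k+l,i}$ and cancels. Combining the cases of equal and unequal lags, we have
\[
H_{k,i;\,l,j}=c_{|k-l|}(i,j)\,y_{k,i}\,y_{l,j}\qquad\text{for all } k,l\ge1\text{ and all } i,j .
\]
The coefficient of $s_as_b$ in this identity gives
\[
\big(c_k(i,a)c_l(j,b)+c_k(i,b)c_l(j,a)\big)\big(c_0(a,b)-c_{|k-l|}(i,j)\big)=0 .
\]
Since the $c_k$ with $k\ge1$ are non-negative,
\begin{equation}\label{eq:R2}
c_k(i,a)>0,\ c_l(j,b)>0\quad\Longrightarrow\quad c_{|k-l|}(i,j)=c_0(a,b).
\end{equation}
The identity can therefore be rewritten as
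\begin{equation}\label{eq:pde}
\sum_{a,b}c_k(i,a)\,c_l(j,b)\,s_as_b\,\big[\partial_a\partial_b\beta-c_0(a,b)\,\partial_a\beta\,\partial_b\beta\big]=0 .
\end{equation}

\medskip\noindent\textbf{Step 2: blocks.}
For $k\ge1$, call $i$ and $a$ \emph{$k$-neighbours} if $c_k(i,a)>0$; this allows $i=a$. Let $F$ be the set of types that have a neighbour at some lag, and let $S$ be its complement. By \eqref{eq:g}, $f_{k,i}\equiv1$ for $i\in S$. Only $a,b\in F$ contribute to \eqref{eq:pde}.

For $a,a'\in F$, write $a\approx a'$ if $c_0(a,b)=c_0(a',b)$ for all $b\in F$. Every $b\in F$ has a neighbour, so \eqref{eq:R2} shows that any two $k$-neighbours of the same type are equivalent.

Fix $a,b,e\in F$, not necessarily distinct. Choose $(k,i)$ and $(l,j)$ with $c_k(i,a)c_l(j,b)>0$. Applying $\partial_a\partial_b\partial_e$ to \eqref{eq:pde} at $0$ gives
\[
\sum c_k(i,a')\,c_l(j,b')\Big[\partial_a\partial_b\partial_e\beta(0)-c_0(a',b')\big(c_0(a',e')+c_0(b',e')\big)\Big]=0,
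\]
where the sum is over the six orderings $(a',b',e')$ of $(a,b,e)$. A term with positive weight has $a'\approx a$ and $b'\approx b$, and hence $e'\approx e$. All such terms have the same bracket, and there is at least one. Thus
\[
\partial_a\partial_b\partial_e\beta(0)=c_0(a,b)\big(c_0(a,e)+c_0(b,e)\big).
\]
The left side is symmetric in $b$ and $e$, so $c_0(b,e)\big(c_0(a,b)-c_0(a,e)\big)=0$. In other words, $c_0(b,e)\ne0$ implies $b\approx e$.

It follows that $F$ splits into a set $F_0$ and disjoint \emph{blocks} $I$, such that $c_0$ equals a constant $\delta_I\ne0$ on each $I\times I$ and vanishes on the rest of $F\times F$. If $a\in I$ and $c_k(i,a)>0$, then $0\le\partial_a^2g_{k,i}(0)=2c_k(i,a)\delta_I$. Hence $\delta_I>0$.

\medskip\noindent\textbf{Step 3: the innovation.}
Expand $\beta=\sum_{x\in\Nset^F}\beta_x(s_S)\,s_F^x$, and put $h_a=\beta_{e_a}$. The coefficient of $s_F^x$ in \eqref{eq:pde} expresses
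\[
\beta_x\sum_{a,b}c_k(i,a)\,c_l(j,b)\,x_a\big(x_b-1_{\{a=b\}}\big)
\]
as a polynomial in the $\beta_{x'}$ with $0<|x'|<|x|$, where $|x|=\sum_ax_a$. All terms of the displayed sum are non-negative. If $|x|\ge2$, one of them is positive for a suitable choice of $(k,i)$ and $(l,j)$. So, for given matrices $c_k$, the equations \eqref{eq:pde} determine $\beta$ from $\beta_0$ and the $h_a$. The right side of
\begin{equation}\label{eq:beta}
\beta=\beta_0(s_S)+\sum_{a\in F_0}s_ah_a(s_S)-\sum_I\frac1{\delta_I}\log\Big(1-\delta_I\sum_{a\in I}s_ah_a(s_S)\Big)
\end{equation}
has these initial terms and makes every bracket in \eqref{eq:pde} with $a,b\in F$ vanish. Hence \eqref{eq:beta} holds. By \eqref{eq:g},
\begin{equation}\label{eq:gexp}
g_{k,i}=1+\sum_{a\in F_0}c_k(i,a)\,s_ah_a+\sum_I\frac{\sum_{a\in I}c_k(i,a)\,s_ah_a}{1-\delta_I\sum_{a\in I}s_ah_a}.
\end{equation}

\medskip\noindent\textbf{Step 4: the lags.}
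From \eqref{eq:R1}, \eqref{eq:R2} and the symmetry of the $c_k$ we get two rules.
\begin{enumerate}
\item[(a)] If $i$ is a $k$-neighbour of $a$ and $j$ is a $k$-neighbour of $b$, then $c_0(i,j)=c_0(a,b)$.
\item[(b)] If $i$ is an $l$-neighbour of $a$ and $j$ is a $k$-neighbour of $b$, with $k<l$, then
\[
c_k(a,j)=c_{l-k}(i,j)=c_0(a,b).
\]
\end{enumerate}

Let $a\in F_0$. By (a) with $a=b$ and $i=j$, its neighbours lie in $F_0$. If it had an $l$-neighbour and a $k$-neighbour $j$ with $k<l$, then (b) would give $c_k(a,j)=0$, a contradiction. So each type of $F_0$ has neighbours at exactly one lag, and these neighbours have the same lag. We partition $F_0$ according to this lag.

Now let $I$ be a block, let $\delta=\delta_I$, and let $k=k(I)$ be the smallest lag at which a type of $I$ has a neighbour. By (a), all $k$-neighbours of types of $I$ lie in one block $I'$, possibly equal to $I$, and $\delta_{I'}=\delta$. Clearly $k(I')\le k$.

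Suppose that $k'=k(I')<k$. Choose $a,b\in I'$ such that $a$ has a $k$-neighbour $i\in I$ and $b$ has a $k'$-neighbour $j$. Rule (b) gives $c_{k-k'}(i,j)=\delta>0$, contrary to the minimality of $k$. Thus $k(I')=k$, and $(I')'=I$. Put $U=I\cup I'$, and define $I_n(i)$ as in Definition~\ref{def:nm}.

Suppose that $a\in U$ has an $l$-neighbour $i$ with $l>k$. Let $j\in I_1(a)$ be a type that has a $k$-neighbour; at least one such $j$ exists. That neighbour lies in the block of $a$, so (b) gives
\begin{equation}\label{eq:full}
c_k(a,j)=c_{l-k}(i,j)=\delta .
\end{equation}
In particular, $a$ has a $k$-neighbour. Since every type of $U$ has a neighbour at some lag, every type of $U$ has a $k$-neighbour. Consequently \eqref{eq:full} holds for \emph{all} $j\in I_1(a)$.

By \eqref{eq:full}, $i$ is an $(l-k)$-neighbour of a type in $I_1(a)$. Induction on $l$ now shows that if $a\in U$ has an $l$-neighbour $i$, then $l=nk$ and $i\in I_n(a)$ for some $n\ge1$. So the symmetric matrices $w_n=c_{nk}/\delta$ on $U$ have the support required in Definition~\ref{def:nm}. If $n\ge2$ and $w_n(i,a)>0$, then $I_1(a)=I_{n-1}(i)$, and \eqref{eq:full} is the staircase condition \eqref{eq:stair}.

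\medskip\noindent\textbf{Step 5: conclusion.}
Undo the rescaling. Then \eqref{eq:beta} and \eqref{eq:gexp} keep their form, with the same $c_k$ and $\delta_I$, and with new series $h_a$ satisfying $h_a(0)>0$. For $a\in F$, choose $(k,i)$ with $c_k(i,a)>0$. The terms of $g_{k,i}$ that are linear in $s_F$ include $c_k(i,a)s_ah_a(s_S)$. Hence $h_a$ has non-negative summable coefficients, and $h_a=\lambda_a\varphi_a$ with $\lambda_a>0$ and $\varphi_a$ a pgf. Likewise, $e^{\beta_0}=B(0,s_S)$ is a multiple of a pgf $\varphi_0$.

For each pair $U=I\cup I'$ put $r=1/\delta$ and $\rho_a=\delta\lambda_a$. The coefficients of $B$ are summable, so \eqref{eq:beta} forces $\rho_J(\one)<1$ for every block $J$. On each part of $F_0$, with lag $k$, put $w=c_k$. Then \eqref{eq:beta} and \eqref{eq:gexp} become \eqref{eq:marks}.

It remains to see that only finitely many $w_n$ are non-zero. Otherwise some type $i$ has a non-zero row in infinitely many of them. By \eqref{eq:stair}, $w_n(i,\cdot)=1$ on $I_n(i)$ for every $n$. Then $f_{nk,i}(0)=1-\rho_{I_n(i)}(\one)$ for every $n$, and so $q_i=0$. This contradicts Lemma~\ref{lem:crit} and completes the proof of Theorem~\ref{thm:main}. \qed

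\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Remark~\ref{rem:unique}]
A stationary solution dominates the process formed by the families founded after any given time. It therefore dominates \eqref{eq:ma}, which is consequently finite.

Let $p<\infty$. By \eqref{eq:A} and \eqref{eq:BC}, an individual of any type has finitely many descendants. So the Markov chain formed by $p$ consecutive values can reach zero from every state, and it has at most one stationary law.

If instead the solution has a finite mean $\bar x$, then $\bar x=\bar xA+E(\varepsilon_t)$, where $A$ is the mean offspring matrix. All entries of $E(\varepsilon_t)$ are positive, so $A$ has spectral radius less than one. Hence the solution and \eqref{eq:ma} have the same mean, and domination makes them equal in law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
Given the past, $X_h$ is a sum of independent contributions. One comes from the families $Y^1,\dots,Y^h$. Each individual at a site $u=(t_0,i)$ with $t_0\le0$ gives another, through its children born after time $0$. For $s\in[0,1]^U$, put $K_h=s$ and $K_t=\prod_{l\le h-t}f_l(K_{t+l})$ for $1\le t<h$. The pgfs of these contributions are, respectively,
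\[
\prod_{t=1}^h\Psi_\varepsilon(K_t)\qquad\text{and}\qquad \Gamma_u(s)=\prod_{t=1}^hf_{t-t_0,i}(K_t).
\]
Take $z_h=s$ and $z_t=\prod_{l\le h-t}f_l(0)$ for $t<h$. Iterating \eqref{eq:rec} gives $Z_h(z)=\prod_tB(K_t)$. By Proposition~\ref{prop:det}, the first pgf is therefore proportional to $\prod_JQ_J(s_J)^{-r}$, where $Q_J$ is the factor of the determinant that belongs to the chain through block $J$ at time $h$. The rows of $M$ at the last time of a chain are all equal. Expansion in principal minors thus shows that $Q_J$ is affine in $s_J$.

If the chain of $u$ misses time $h$, then $\Gamma_u\equiv1$. Otherwise, let it pass through block $J$ at time $h$. Extend the window back to time $t_0$, with a variable $\zeta$ at $u$ and zeros at the other new sites. By \eqref{eq:rec}, this multiplies $Z_h$ by $(1-C\zeta\Gamma_u(s))^{-r}$ for a constant $C>0$. By Proposition~\ref{prop:det}, the determinant of the extended chain is then $Q_J\,(1-C\zeta\Gamma_u)$. This determinant is also affine in $s_J$. Hence $\Gamma_u$ is an affine function of $s_J$ divided by $Q_J$. Normalizing at $s=\one$ and identifying the gradients there with the means gives (ii).

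The description of the first contribution did not use finiteness of \eqref{eq:ma}. That contribution has the law of $\sum_{1-h\le u\le0}Y^u_0$, which increases to $X_0$. Its pgf is $\prod_J(1+\langle\nu^{(h)}_J,\one-s_J\rangle)^{-r}$, where the mean $r\nu^{(h)}$ increases to $E(\varepsilon_t)\sum_{n\ge0}A^n$. So $X_0$ is finite exactly when this limit is finite. All entries of $E(\varepsilon_t)$ are positive, so this happens exactly when $A$ has spectral radius less than one. Letting $h\to\infty$ gives (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uni}]
The listed processes are reversible by Theorem~\ref{thm:main}. Conversely, let $\{X_t\}$ be reversible and not iid. Then $\varepsilon_t$ is not identically zero. Families are finite by \eqref{eq:BC}, so $q>0$.

Let $x_0$ be the smallest value of $\varepsilon_t$. Set aside $x_0$ immigrants at each time, and regard their children as immigrants. This shows that $\{X_t-x_0\}$ is an INAR process with the same counting variables and with innovation pgf $s^{-x_0}\Psi_\varepsilon(s)\prod_kf_k(s)^{x_0}$, which is positive at $0$. We may therefore assume that $\Psi_\varepsilon(0)>0$. By Lemma~\ref{lem:crit}(ii), identity \eqref{eq:two} holds.

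Write $\beta=\sum_x\beta_xs^x$, and let $n$ be the lowest degree that occurs. Fix a lag with $g=g_k\not\equiv1$, and write $g=\sum_x\gamma_xs^x$. Identity \eqref{eq:two} says that
\begin{equation}\label{eq:coef}
\beta_x\,[s^y]g^x=\beta_y\,[s^x]g^y,\qquad x,y\ge1 .
\end{equation}
Let $n'$ be the lowest degree in $g-1$. For $(x,y)=(n,n')$ the left side of \eqref{eq:coef} is non-zero. So both factors on the right are non-zero, which gives $n'\ge n$ and $n\ge n'$.

Suppose that $(\beta_x,\gamma_x)\ne(0,0)$ for some $x$ not divisible by $n$, and take the smallest such $x$. Then $[s^x]g^y=y\gamma_x$ for all $y$. With $y=n$, \eqref{eq:coef} gives $x\beta_x\gamma_n=n\beta_n\gamma_x$. Hence $\gamma_x\ne0$, and $\kappa:=x\beta_x/\gamma_x=n\beta_n/\gamma_n$ is non-zero. The pairs $(x,2n)$ and $(n,2n)$ in \eqref{eq:coef} now give
\[
\kappa\Big(\gamma_{2n}+\frac{x-1}2\gamma_n^2\Big)=2n\beta_{2n}=\kappa\Big(\gamma_{2n}+\frac{n-1}2\gamma_n^2\Big).
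\]
This forces $x=n$, a contradiction.

Thus $\Psi_\varepsilon$ and all $f_k$ are series in $s^n$. It follows that $V_t=X_t/n$ is an INAR process with innovation $\varepsilon_t/n$ and counting pgfs $f_k(s^{1/n})^n$. It satisfies \eqref{eq:A}, since $\beta_n\ne0$. By Theorem~\ref{thm:main} it is a single Poisson or negative multinomial component, which gives cases (i) and (ii).
\end{proof}

\end{document}
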